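\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\E{\mathsf{E}}\def\var{\mathsf{var}}\def\cov{\mathsf{cov}}\def\mse{\mathsf{mse}}
\def\Pn{\mathbb{P}_n}\def\Un{\mathbb{U}_{n,2}}\def\calP{\mathcal{P}}\def\calE{\mathcal{E}}\def\calK{\mathcal{K}}
\def\eps{\epsilon}\def\dml{\hat\psi_{1,n}}\def\orc{\mathrm{or}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}\newtheorem{assumption}{Assumption}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{On the Exact Domination of Double Machine Learning Estimators Under Structure-Agnostic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Liu, Mukherjee and Robins (2026) showed that second-order estimators asymptotically dominate Double Machine Learning (DML) estimators of functionals with monotone bias. At any fixed sample size, however, those estimators are worse than DML at some laws. We show that this cost can be avoided. For the quadratic functional in the Gaussian sequence model, the quadratic density integral and the expected conditional variance of a binary treatment, we construct an estimator whose mean squared error is below that of DML by at least $cn^{-4/3}$, at \emph{every} law and \emph{every} sample size. The same estimator removes as much bias as the best of a family of second-order estimators, up to a noise term. For the first two functionals it attains the optimal adaptive rates over smoothness classes, however inaccurate the black-box estimate is. In the Gaussian model the theory is sharp. A nonconstant DML estimator of a quadratic form is admissible if and only if its bias takes both signs. Otherwise the largest uniform improvement is of order $n^{-4/3}$, with a constant given by the lowest eigenvalue of $-\partial_x^2+x^4-2x$. Under exact domination, removing the bias in $k\gg n^{2/3}$ directions costs asymptotically $4k\log(k/n^{2/3})/n^2$ in risk. For the expected conditional covariance and the average treatment effect there is no such phenomenon: any estimator that dominates DML on a structure-agnostic ball is exponentially close to DML on a smaller concentric ball.
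\end{abstract}

\section{Introduction}

Many problems in causal inference and econometrics call for estimating a real functional $\psi=\psi(P)$ from i.i.d.\ observations $O_1,\dots,O_n\sim P$, in the presence of an infinite-dimensional nuisance parameter $\theta$. The standard approach fits $\hat\theta$ by a black-box method on a separate sample and reports the DML estimator (Chernozhukov et al., 2018)
\[
\dml=\Pn\varphi=\frac1n\sum_{i=1}^n\varphi(O_i),
\]
where $\varphi$ is the uncentered influence function evaluated at $\hat\theta$. We treat $\hat\theta$ as fixed. The structure-agnostic (SA) model $\calP_{\rm SA}(\hat\theta,r_n)$ of Balakrishnan et al.\ (2023) assumes only that $\|\theta-\hat\theta\|^2\le r_n$. DML is rate-minimax in this model for many functionals; see also Jin and Syrgkanis (2025). Over smoothness classes it is outperformed by higher-order estimators (Bickel and Ritov, 1988; Robins et al., 2008). These two facts are usually read as a trade-off between staying agnostic and exploiting structure.

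Liu, Mukherjee and Robins (2026), henceforth LMR, drew an analogy with Stein's paradox. For functionals in their \emph{monotone bias class}, they showed that a second-order estimator correcting $k=o(n)$ directions has mean squared error (MSE) at most $1+\eps$ times that of DML for large $n$, and much smaller MSE at some laws. The $\eps$ cannot be dropped for their estimators. In the Gaussian sequence model, for instance, their MSE at $\theta=\hat\theta$ exceeds that of DML by $4k/n^2$. The James--Stein estimator needs no such allowance. This leaves open whether bias can be removed without ever doing worse than DML and, if so, how much of it and for which functionals.

\subsection*{Our Contribution}

We answer these questions using Wald's finite-sample notion of domination.

\begin{definition}
Write $\delta\preceq\dml$ on a model $\calP$ if $\mse_P(\delta)\le\mse_P(\dml)$ for all $P\in\calP$. If some such $\delta$ gives strict inequality at some $P$, then $\dml$ is \emph{inadmissible}. The \emph{uniform gain} is
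\[
\Gamma_n(\calP)=\sup_\delta\inf_{P\in\calP}\{\mse_P(\dml)-\mse_P(\delta)\}.
\]
\end{definition}

Inadmissibility alone can be trivial. If $\psi\ge0$, one may truncate $\dml$ at zero, which typically gains an exponentially small amount. Our aim is a uniform gain together with the removal of bias.

Let $B=B(P)=\psi(P)-P\varphi$ be the negative of the bias of DML, and let $Z=(\Pn-P)\varphi$. For any square-integrable statistic $G$,
\begin{equation}\label{basic}
\mse(\dml+G)-\mse(\dml)=\E[G^2+2G(Z-B)].
\end{equation}

\begin{definition}\label{def:curved}
The functional $\psi$ has \emph{curved monotone bias} on $\calP$ if there are a known function $\chi$ and constants $\kappa,K>0$ such that, for all $P\in\calP$, the $L^3(P)$ norms of $\varphi-P\varphi$ and $\chi-P\chi$ are at most $K$, and
\[
B\ge(P\chi)^2,\qquad \cov_P(\varphi,\chi)\ge\kappa-KB .
\]
\end{definition}

\begin{remark}\label{rem:tv}
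Suppose $\varphi$ is bounded and there is a known law $\hat P$ with $\var_{\hat P}(\varphi)>0$ and $B(P)\ge c\|P-\hat P\|_{\rm TV}^2$. Then a small multiple $\chi$ of $\varphi-\hat P\varphi$ satisfies Definition~\ref{def:curved}, because $|P\chi|\le\sqrt B$ and $\cov_P(\varphi,\chi)\ge 2\kappa-C\sqrt B\ge\kappa-KB$. This covers strongly convex integral functionals of a density on $[0,1]^d$ and, by Pinsker's inequality, negative entropy.
\end{remark}

Our starting point is that curvature permits a small correction that helps at every law.

\begin{lemma}\label{lem:stein}
Suppose $\psi$ has curved monotone bias. For $C_0$ large enough, depending only on $(\kappa,K)$, put
\[
\ell=C_0n^{-1/3},\qquad \gamma=\frac{\kappa}{10n\ell}=\frac{\kappa}{10C_0}n^{-2/3},\qquad g_n=\gamma\{2-\tanh(\Pn\chi/\ell)\}.
\]
Then $\mse(\dml+g_n)\le\mse(\dml)-\gamma^2-\gamma B$ for all $n\ge1$ and $P\in\calP$.
\end{lemma}

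\begin{proof}
Let $\bar\varphi,\bar\chi$ be the centered functions, $T=\Pn\chi$ and $T'=T-\bar\chi(O_1)/n$. Then $T'$ is independent of $O_1$ and $\E T'^2\le B+K^2/n$. Use symmetry, Taylor's formula, $|\tanh''|\le1$ and $(1-x^2)_+\le\tanh'(x)\le1$ to get
\begin{align*}
\E[Z\tanh(T/\ell)]&=\E[\bar\varphi(O_1)\tanh(T/\ell)]
\ge\frac{\cov(\varphi,\chi)}{n\ell}\,\E\tanh'(T'/\ell)-\frac{K^3}{2n^2\ell^2}\\
&\ge\frac1{n\ell}\Big\{\kappa-\frac{\kappa(B+K^2/n)}{\ell^2}-KB-\frac{K^3}{2n\ell}\Big\}\ge5\gamma-\frac B2 .
\end{align*}
The last step holds for large $C_0$ because $n\ell^i\ge C_0^i$ for $i=1,2,3$. Since $\gamma\le g_n\le3\gamma$, the difference \eqref{basic} is at most $9\gamma^2-2\gamma(5\gamma-B/2)-2\gamma B=-\gamma^2-\gamma B$.
\end{proof}

The gain is small, but it is enough to pay for a bias correction that may be of order one. Let $L_n=\log(en)$, and let $\Un$ denote the average over pairs of distinct observations.

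\begin{assumption}\label{as}
We are given second-order estimators $\hat\psi^{(1)}_{2,n},\dots,\hat\psi^{(M)}_{2,n}$ and numbers $k_j\in[1,1+n^2/L_n^3]$, with $1\le M\le KL_n$. Under each $P\in\calP$ they have Hoeffding decompositions
\[
\hat\psi^{(j)}_{2,n}=\psi-B_j+(\Pn-P)\varphi_j+\Un h_j,
\]
where $h_j$ is symmetric and $P$-degenerate. Set $(B_0,\varphi_0,h_0)=(B,\varphi,0)$. There is a function $\varphi_\infty$, which may depend on $P$, such that:
\begin{enumerate}
\item[(a)] $0\le B_j\le K$, $|\varphi_j|\le K$, $|\varphi_\infty|\le K$ and $\var(\varphi_j-\varphi_\infty)\le KB_j$ for $0\le j\le M$;
\item[(b)] for $j\ge1$, $|h_j|\le Kk_j$, $\sup_oPh_j(o,\cdot)^2\le Kk_j$, and $h_j$ has operator norm at most $K$ on $L^2(P)$.
\end{enumerate}
\end{assumption}

The \emph{oracle} $\hat\psi_\orc=\psi+(\Pn-P)\varphi_\infty$ has no bias and no second-order variance. Our estimator is
\begin{equation}\label{star}
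\hat\psi_n^\star=\dml+g_n+V,\qquad V=\eta\log\Big(1+\sum_{j=1}^Me^{W_j/\eta}\Big),\qquad W_j=\hat\psi^{(j)}_{2,n}-\dml-3p_j,
\end{equation}
where $p_j=C_1(\sqrt{k_jL_n}/n+n^{-2/3})$ and $\eta=n^{-2/3}/L_n$. For $n<n_0$ we set $V=0$.

\setcounter{theorem}{-1}
\begin{theorem}\label{thm:main}
Suppose $\psi$ has curved monotone bias and Assumption~\ref{as} holds. There are $C_1,n_0,c,C>0$, depending only on $(\kappa,K)$, such that for every $n\ge2$ and every $P\in\calP$,
\begin{align}
\mse(\hat\psi_n^\star)&\le\mse(\dml)-c\,(n^{-4/3}+n^{-2/3}|B|),\label{dom}\\
\{\E(\hat\psi_n^\star-\hat\psi_\orc)^2\}^{1/2}&\le C\min_{1\le j\le M}\Big(B_j+\frac{\sqrt{k_jL_n}}n\Big)+Cn^{-2/3}.\label{oracle}
\end{align}
\end{theorem}

Inequality \eqref{dom} needs no $\eps$ and no large-$n$ limit. The estimator does not use $r_n$, so the conclusion holds for all radii at once, including the assumption-lean model of LMR. The dimensions $k_j$ may be nearly $n^2$, which is what optimal rates at low smoothness require.

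\begin{remark}[Earlier work]
The statistics $W_j$ are penalized versions of those in the bias tests of Liu et al.\ (2020). Maximizing penalized quadratic estimators is the idea of Laurent and Massart (2000); see also Laurent (2005) and Cai and Low (2006). Our lower bounds use the information-inequality and limiting-Bayes methods of Hodges and Lehmann (1951) and Blyth (1951), and a constrained-risk argument in the spirit of Brown and Low (1996). Differential inequalities and principal eigenvalues are classical in admissibility and second-order minimax theory (Brown, 1971, 1979; Levit, 1980; Bickel, 1981). Among recent papers, Gu et al.\ (2026) improve on DML rates by using the learner's function class. Chernozhukov and Shi (2026) remove the detectable part of the bias by a $U$-statistic, and Escanciano and Terschuur (2026) select such corrections within a budget for variance inflation. To our knowledge, none of these results gives exact domination of DML.
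\end{remark}

\section*{Notation and Organization}

The constants $c,C>0$ may change from line to line. For a statistic $S$ we write $\|S\|_P=(\E_PS^2)^{1/2}$. The symbol $\|\cdot\|_2$ denotes the $\ell^2$ or Lebesgue $L^2$ norm. For a projection $\Pi$, let $\Pi^\perp=I-\Pi$. By Jensen's inequality it suffices to consider nonrandomized estimators. Section~\ref{sec:gsm} gives the sharp Gaussian theory, Section~\ref{sec:dens} treats the density functional, and Section~\ref{sec:ecc} treats causal functionals. The remaining proofs are in the Appendix.

\section{Quadratic Functionals in the Gaussian Sequence Model}\label{sec:gsm}

We observe $Y=\theta+\varepsilon$, where $\theta\in\ell^2$ and the $\varepsilon_i$ are i.i.d.\ $N(0,1/n)$. Equivalently, $Y$ is the mean of $n$ i.i.d.\ sequences with unit noise variance. Let $\psi(\theta)=\langle\theta,H\theta\rangle$, where $H$ is any bounded self-adjoint operator, and put $v=2H\hat\theta$. Then
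\[
\dml=\psi(\hat\theta)+\langle v,Y-\hat\theta\rangle,\qquad B=\langle\theta-\hat\theta,H(\theta-\hat\theta)\rangle .
\]
The bias has a constant sign exactly when $H$ is semidefinite. Since $r_n$ is unknown in practice, we first consider the union of all SA models, which is $\ell^2$. Define
\begin{equation}\label{lambda}
\lambda_0=\inf_{0\ne w\in C_c^\infty(\mathbb R)}\frac{\int(w'+x^2w)^2dx}{\int w^2dx}.
\end{equation}
This is the lowest eigenvalue of $-\partial_x^2+x^4-2x$, and it is positive.

\begin{theorem}\label{thm:iff}
Suppose $v\ne0$, so that $\dml$ is not constant.
\begin{enumerate}
\item[(i)] For every $n$, $\dml$ is admissible on $\ell^2$ if and only if $H$ is indefinite.
\item[(ii)] If $H$ is semidefinite and $\kappa=|\langle v,Hv\rangle|^{1/2}$, then $0<\Gamma_n(\ell^2)\le\lambda_0(2\kappa/n)^{4/3}$ for every $n$. For fixed $H$ and $\hat\theta$,
\[
\Gamma_n(\ell^2)=\{\lambda_0+o(1)\}(2\kappa/n)^{4/3}.
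\]
\end{enumerate}
\end{theorem}

Thus monotone bias, which is a sufficient condition in LMR, is also necessary for exact domination. In particular, DML is admissible for the inner product of two mean vectors, the Gaussian analogue of the expected conditional covariance. This is so even for the product of two scalar means.

All our lower bounds use the next lemma. Its hypothesis holds along the lines $\theta_0+uv$ in the Gaussian model, and along the tilts $dP_u\propto e^{u\varphi}dP$ in i.i.d.\ models.

\begin{lemma}\label{lem:info}
Let $u$ range over an open interval $I$, and suppose the likelihood of the sample under $P_u$ is proportional to $\exp(nu\dml)$. Let $\E_uG^2$ and a measurable function $q(u)$ be locally bounded, and put
\[
\Delta_q(u)=\E_u[G^2+2G\{Z-q(u)\}].
\]
For a Lipschitz $w$ with compact support in $I$, let $\calE=\int(2w'/n+qw)^2du$. Then $\int w^2\Delta_q\,du\ge-\calE$. If $\Delta_q\le0$ on $I$, then $\int w^2\,\E_uG^2\,du\le4\calE$.
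\end{lemma}

With $q(u)=B(P_u)$, the function $\Delta_q$ is the risk difference \eqref{basic}.

We now specialize to $Q(\theta)=\|\theta\|_2^2$ with $\hat\theta\neq0$, and write $\hat Q_{1,n}$ for DML and $\sigma=2\|\hat\theta\|_2$. Lemma~\ref{lem:stein} applies with $\kappa=\sigma$ and $\Pn\chi=T:=\langle\hat\theta,Y-\hat\theta\rangle/\|\hat\theta\|_2$. Take any countable family of subspaces $S_j\ni\hat\theta$, $j\ge1$, with finite dimensions $k_j$ and orthogonal projections $\Pi_j$. Choose $x_j\ge0$ with $\sum_jk_je^{-x_j}\le c_0n^{2/3}$, and put
\[
\hat Q^{(j)}_{2,n}=\|\Pi_jY\|_2^2-\frac{k_j}n,\qquad p_j=\frac{2\sqrt{k_jx_j}+4x_j}n,\qquad\tau=C_1n^{-2/3},
\]
\[
\hat Q_n^\star=g_n+\max\Big\{\hat Q_{1,n},\ \sup_j(\hat Q^{(j)}_{2,n}-p_j)-2\tau\Big\}.
\]
The oracle $\hat Q_\orc=Q(\theta)+2\langle\theta,\varepsilon\rangle$ is DML computed with the true $\theta$.

\begin{theorem}\label{thm:gsm}
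There are $c_0,C_1,c,C>0$, depending only on $\sigma$, such that for all $n\ge1$ and $\theta\in\ell^2$, the estimator $\hat Q_n^\star$ satisfies \eqref{dom} and
\[
\|\hat Q_n^\star-\hat Q_\orc\|_P\le\inf_j\Big\{2\|\Pi_j^\perp\theta\|_2^2+p_j+\frac{\sqrt{2k_j}}n\Big\}+Cn^{-2/3}.
\]
\end{theorem}

For example, include the spans of $\hat\theta$ and the first $m$ coordinates, with $x_j=3\log(m+1)+C$. If $\sum_{i>m}\theta_i^2\lesssim m^{-2s/d}$, the infimum is $O\{(\sqrt{\log n}/n)^{4s/(4s+d)}\}$. Include also the spans of $\hat\theta$ and any $m$ of the first $N$ coordinates, with $x_j=Cm\log(eN)$. The same estimator is then efficient for $m$-sparse $\theta\in\mathbb R^N$ whenever $m\log(eN)=o(\sqrt n)$.

The next theorem shows that the penalty is optimal, including its constant.

\begin{theorem}\label{thm:price}
Fix $\hat\theta\ne0$. Let $S\ni\hat\theta$ be a subspace of dimension $k=k_n$ with $k/n^{2/3}\to\infty$, and suppose $2\sqrt{k\log(k/n^{2/3})}/n\le r_n\to0$. Then
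\[
\inf_{\delta\preceq\hat Q_{1,n}}\ \sup_{\theta\in S,\ \|\theta-\hat\theta\|_2^2\le r_n}\mse_\theta(\delta)=\{1+o(1)\}\Big\{\frac{\sigma^2}n+\frac{4k\log(k/n^{2/3})}{n^2}\Big\},
\]
whether domination is required on $\ell^2$ or only on $\calP_{\rm SA}(\hat\theta,r_n)$.
\end{theorem}

Hence exact domination is compatible with efficiency in $k$ directions if and only if $k=o(n/\log n)$. Compared with the range $k=o(n)$ of LMR, dropping the $\eps$ costs one logarithm.

\section{Quadratic Density Integral Functional}\label{sec:dens}

Let $\calP$ consist of all densities $f\le K_0$ on $[0,1]^d$, and let $\psi=\int f^2$. Given $\hat f\in\calP$, DML has $\varphi=2\hat f-\|\hat f\|_2^2$ and $B=\|f-\hat f\|_2^2$. We assume
\[
\int\hat f^3-\Big(\int\hat f^2\Big)^2\ge\nu>0 .
\]
If the left side vanishes, DML has zero risk at $f=\hat f$ and no uniform gain is possible.

For $k\in\{1,2^d,2^{2d},\dots\}$ with $k\le1+n^2/L_n^3$, let $\Pi_k$ be the projection onto piecewise polynomials of degree at most $D$ on $k$ congruent cubes, and let $\Pi_k(x,y)$ be its kernel. For each such $k$ and each $f_0\in\{\hat f,0\}$, use in \eqref{star} the estimator
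\[
\hat\psi_{2,n}^{(k,f_0)}=2\Pn f_0-\|f_0\|_2^2+\Un\big[\Pi_k(X_1,X_2)-\Pi_kf_0(X_1)-\Pi_kf_0(X_2)+\|\Pi_kf_0\|_2^2\big].
\]
The choice $f_0=\hat f$ gives the estimator of LMR, and $f_0=0$ gives the classical projection estimator. The oracle is $\hat\psi_\orc=\psi+2(\Pn-P)f$.

\begin{theorem}\label{thm:dens}
With constants depending only on $(K_0,\nu,d,D)$, for all $n\ge2$ and $f\in\calP$, the estimator $\hat\psi_n^\star$ satisfies \eqref{dom} and
\[
\|\hat\psi_n^\star-\hat\psi_\orc\|_P\le C\min_{k,f_0}\Big\{\|\Pi_k^\perp(f-f_0)\|_2^2+\frac{\sqrt{kL_n}}n\Big\}+Cn^{-2/3}.
\]
If $\hat f$ is fixed and $\|\hat f\|_\infty<K_0$, then $\Gamma_n(\calP)\asymp n^{-4/3}$.
\end{theorem}

Suppose that either $f$ or $f-\hat f$ lies in an $s$-H\"older ball with $s\le D+1$. The projection error is then $O(k^{-2s/d})$, so the minimum is
\[
O\{(\sqrt{\log n}/n)^{4s/(4s+d)}\}.
\]
For $s>d/4$ this is $o(n^{-1/2})$, and $\hat\psi_n^\star$ is semiparametrically efficient even if $\hat f$ is inconsistent. For $s<d/4$ it is the known optimal adaptive rate (Efromovich and Low, 1996; Gin\'e and Nickl, 2008). If there is no smoothness at all, $\hat\psi_n^\star$ still has strictly smaller MSE than DML.

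\section{Expected Conditional Covariance and Average Treatment Effect}\label{sec:ecc}

Let $O=(X,A,Y)$, where $A,Y\in\{0,1\}$ and $X\in[0,1]^d$ has an unknown Lebesgue density. Put $a=\E(A\mid X)$.

The expected conditional covariance is $\psi=\E\cov(A,Y\mid X)$. Its nuisances are $a$ and $b=\E(Y\mid X)$, and $\varphi=(A-\hat a)(Y-\hat b)$. The average treatment effect is $\psi=\E(b_1-b_0)$. Its nuisances are $a$ and $b_t=\E(Y\mid A=t,X)$ for $t=0,1$, and
\[
\varphi=\hat b_1-\hat b_0+\frac{A(Y-\hat b_1)}{\hat a}-\frac{(1-A)(Y-\hat b_0)}{1-\hat a}.
\]
Fix $\omega\in(0,1/4)$ and let all nuisance estimates take values in $[\omega,1-\omega]$. Let $\calP(r,\omega')$ contain the laws under which each nuisance estimate has squared $L^2(P)$ error at most $r$, and the four conditional probabilities of $(A,Y)$ given $X$ are at least $\omega'$.

\begin{theorem}\label{thm:rigid}
For either functional there are $c,C>0$, depending only on $\omega$, with the following property. For all $n\ge1$ and $r\in(0,1]$, if $\delta\preceq\dml$ on $\calP(r,\omega/4)$, then
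\[
\sup_{P\in\calP(cr,\omega)}\E_P(\delta-\dml)^2\le C\exp(-cnr^{3/2}).
\]
\end{theorem}

The bias of DML matters when $r\gtrsim n^{-1/2}$, and the bound is then smaller than every power of $n$. So neither \eqref{dom} nor bias removal under exact domination is possible on the inner ball. The theorem does not assert admissibility on $\calP(r,\omega/4)$, since it allows improvements outside the inner ball.

\subsection*{Specializing to the Expected Conditional Variance}

Let $\psi=\E\var(A\mid X)$ with $A$ binary and $0\le\hat a\le1$. Put $\hat\varepsilon=A-\hat a(X)$, so that $\dml=\Pn\hat\varepsilon^2$. For $k$ in the grid of Section~\ref{sec:dens}, take a dictionary $\bar\phi_k$ and a fixed positive definite matrix $\hat\Sigma_k$. The empirical second-order estimator (Liu et al., 2017) is
\[
\hat\psi^{(k)}_{2,n}=\dml-\Un[\hat\varepsilon_1\calK_k(X_1,X_2)\hat\varepsilon_2],\qquad\calK_k(x,y)=\bar\phi_k(x)^\top\hat\Sigma_k^{-1}\bar\phi_k(y).
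\]
Let $\calP$ contain all laws for which $\E[\hat a(1-\hat a)(1-2\hat a)^2]\ge\nu>0$ and, for each $k$,
\[
\hat\Sigma_k-\E[\bar\phi_k\bar\phi_k^\top]\text{ is positive semidefinite},\qquad|\calK_k|\le K_0k,\qquad\sup_x\E|\calK_k(x,X)|\le K_0 .
\]
The first condition holds if a Gram matrix estimate is inflated by a bound on its error. The other two are the usual conditions for local bases. Construct $\hat\psi_n^\star$ by applying \eqref{star} to $-\psi$ and changing the sign.

\begin{theorem}\label{thm:ecv}
With constants depending only on $(K_0,\nu)$, for all $n\ge2$ and $P\in\calP$, the estimator $\hat\psi_n^\star$ satisfies \eqref{dom} and
\[
\|\hat\psi_n^\star-\Pn(A-a)^2\|_P\le C\min_k\Big\{|\E\hat\psi^{(k)}_{2,n}-\psi|+\frac{\sqrt{kL_n}}n\Big\}+Cn^{-2/3}+\frac{\|a-\hat a\|_P}{\sqrt n}.
\]
\end{theorem}

\section{Concluding Remarks}

For functionals with curved monotone bias, there is no trade-off in MSE between staying agnostic and exploiting structure. One estimator improves on DML at every law and also adapts to structure when it is present. For the mixed-bias functionals studied here, the trade-off is real: Theorems~\ref{thm:iff} and~\ref{thm:rigid} show that correcting the bias must increase the risk somewhere.

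Our results condition on $\hat\theta$. They extend by averaging to an independent training sample, provided the stated conditions hold almost surely. They do not cover averages over cross-fitting folds. We have not optimized $C_0$ and $C_1$, and we do not claim that $\hat\psi_n^\star$ is itself admissible.

\section*{References}
{\small\parindent=0pt\parskip=2pt
Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22.

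Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42.

Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. \emph{Ann. Statist.} 7.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24.

Cai, T. T. and Low, M. G. (2006). Optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} 34.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Efromovich, S. and Low, M. G. (1996). On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} 24.

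Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}.

Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli} 14.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp.}

Houdr\'e, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for $U$-statistics of order two. In \emph{Stochastic Inequalities and Applications}.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

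Laurent, B. (2005). Adaptive estimation of a quadratic functional of a density by model selection. \emph{ESAIM Probab. Stat.} 9.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statist. Sci.} 35.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

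Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Witten, E. (1981). Dynamical breaking of supersymmetry. \emph{Nuclear Phys. B} 188.
\par}

\appendix
\section{Proofs of the Main Theorems}

We repeatedly use the identity
\begin{equation}\label{extra}
\mse(\dml+g_n+V)-\mse(\dml+g_n)=\E[V(V+2g_n-2B+2Z)].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

For $n<n_0$, \eqref{dom} is Lemma~\ref{lem:stein}, and \eqref{oracle} follows from boundedness by enlarging $C$. We may therefore fix $C_1$ large and then let $n\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform given $(\kappa,K,C_1)$.

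\emph{Step 1: concentration.} For $0\le j\le M$ let $N_j=(\Pn-P)(\varphi_j-\varphi_\infty)+\Un h_j$. Then
\[
\hat\psi_{2,n}^{(j)}=\hat\psi_\orc-B_j+N_j,\qquad \dml=\hat\psi_\orc-B+N_0 .
\]
We use the following inequality (Gin\'e et al., 2000; Houdr\'e and Reynaud-Bouret, 2003). There is a universal $C$ such that, for a bounded symmetric degenerate $h$ and $x>0$, with probability at least $1-Ce^{-x}$,
\[
|\Un h|\le C\Big\{\frac{\|h\|_{L^2(P\otimes P)}\sqrt x}n+\frac{\|h\|_{\rm op}\,x}n+\frac{\sup_o\|h(o,\cdot)\|_P\,x^{3/2}}{n^{3/2}}+\frac{\|h\|_\infty x^2}{n^2}\Big\}.
\]
Take $x=21L_n$. By Assumption~\ref{as}(b) and the upper bound on $k_j$, the right side for $h_j$ is at most $C(\sqrt{k_jL_n}+L_n)/n$. By Bernstein's inequality, with probability at least $1-2e^{-x}$ the linear part of $N_j$ is bounded in absolute value by $C\sqrt{B_jx/n}+Cx/n\le B_j/4+CL_n/n$.

Put $p_0=C_1n^{-2/3}$. For large $C_1$, the event
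\[
\Omega=\{|N_j|\le B_j/4+p_j\text{ for all }0\le j\le M\}
\]
has probability $1-O(n^{-20})$. The variables $N_j$, $W_j$ and $V$ are always $O(n^2)$, so $\Omega^c$ contributes $O(n^{-16})$ to the second moments below.

\emph{Step 2: the oracle inequality.} We have $0\le V-\max(0,W_1,\dots,W_M)\le\eta\log(1+M)=o(n^{-2/3})$. Hence on $\Omega$, for every $j\ge1$,
\[
-\tfrac54B_j-4p_j\le\hat\psi_n^\star-\hat\psi_\orc\le3\gamma+p_0+o(n^{-2/3}).
\]
This proves \eqref{oracle}.

\emph{Step 3: discarding inactive estimators.} On $\Omega$ we have $W_j\le(5B-3B_j)/4-p_j$. Define the nonrandom set $J=\{j\ge1:3B_j+2p_j\le5B\}$, and let $\tilde V$ be $V$ with the sum restricted to $J$.

For $j\notin J$, on $\Omega$ we have $W_j/\eta\le-p_j/(2\eta)\le-C_1L_n/2$. If $C_1\ge20$, it follows that $\|V-\tilde V\|_P=O(n^{-8})$. Replacing $V$ by $\tilde V$ therefore changes the MSE by $o(\gamma^2)$. By Lemma~\ref{lem:stein} and \eqref{extra}, it remains to show that
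\begin{equation}\label{goal}
\E[\tilde V(\tilde V+2g_n-2B+2Z)]\le\gamma B/2+o(\gamma^2).
\end{equation}

If $J$ is empty, then $\tilde V=0$. Otherwise $B\ge\frac25C_1n^{-2/3}$, so $6\gamma+\eta\log(1+M)\le B/4$ for large $C_1$. On $\Omega$ this gives $\tilde V+2g_n-2B\le-B/2$. The left side of \eqref{goal} is thus at most
\[
\E[\tilde V(2Z-B/2)]+o(\gamma^2).
\]
If $B>n^{-2/5}$, Hoeffding's inequality gives $P(2Z>B/2)\le\exp(-cn^{1/5})$, and \eqref{goal} follows.

\emph{Step 4: the covariance term.} In the remaining case, $\frac25C_1n^{-2/3}\le B\le n^{-2/5}$, we bound $\E[Z\tilde V]=\E[\bar\varphi(O_1)\tilde V]$. The constants $C$ in this step do not depend on $C_1$.

Let $\E'$ denote expectation given $O_2,\dots,O_n$, and put
\[
D_j=W_j-\E'W_j=\frac{(\varphi_j-\varphi)(O_1)-P(\varphi_j-\varphi)}n+\frac2{n(n-1)}\sum_{i\ge2}h_j(O_1,O_i).
\]
For $j\in J$ we have $\var(\varphi_j-\varphi)\le2K(B_j+B)\le CB$ and $k_j/n^2\le p_j^2\le CB^2$. Hence
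\[
\E D_j^2\le C\Big(\frac B{n^2}+\frac{B^2}n\Big),\qquad|\E'[\bar\varphi(O_1)D_j]|\le\frac{C\sqrt B}n+|R_j|,
\]
where $R_j=\frac2{n(n-1)}\sum_{i\ge2}\int\bar\varphi(o)h_j(o,O_i)\,dP(o)$. Degeneracy and the operator norm bound give $\E R_j^2\le Cn^{-3}$.

View $\tilde V$ as a function of $(W_j)_{j\in J}$. Its gradient $\pi$ has nonnegative entries with sum at most one, and its Hessian is $\{\mathrm{diag}(\pi)-\pi\pi^\top\}/\eta$. Expand around $(\E'W_j)_{j\in J}$. The constant term is independent of $O_1$, and the remainder lies between $0$ and $\sum_{j\in J}D_j^2/(2\eta)$. Therefore
\[
|\E[Z\tilde V]|\le\frac{C\sqrt B}n+C\sqrt M\,n^{-3/2}+\frac{CM}\eta\Big(\frac B{n^2}+\frac{B^2}n\Big).
\]
The first term is at most $CC_1^{-1/2}n^{-2/3}B\le\gamma B/8$ for large $C_1$. The second is $o(\gamma^2)$. The third is at most $CL_n^2n^{-11/15}B=o(\gamma B)$. This proves \eqref{goal}.\qed

\subsection{Proof of Theorem~\ref{thm:iff}}

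Replacing $H$ by $-H$ if necessary, assume $\kappa^2=\langle v,Hv\rangle\ge0$.

\emph{Admissibility for indefinite $H$.} Let $\dml+G\preceq\dml$. The laws $P_\theta$ are mutually absolutely continuous, so it suffices to show that $G=0$ almost surely under one of them.

If $\kappa=0$, then $B=0$ on the line $\hat\theta+uv$. Lemma~\ref{lem:info} with $w(u)=(1-|u|/t)_+$ gives $\int w^2\E_uG^2du\le32/(n^2t)$. Letting $t\to\infty$ yields $G=0$.

If $\kappa>0$, choose $z$ with $\langle z,Hz\rangle<0$. Subtracting $v\langle Hv,z\rangle/\kappa^2$ from $z$ does not increase this form. After rescaling, we may thus assume $\langle Hv,z\rangle=0$ and $\langle z,Hz\rangle=-\kappa^2$. For $t\ge2$, on the line $\theta_u=\hat\theta+tz+uv$,
\[
B=\kappa^2(u^2-t^2)=\Phi'(u),\qquad\text{where }\Phi(u)=\kappa^2(u-t)^2(u+2t)/3 .
\]
Take $w=\zeta e^{-n\Phi/2}$, where $\zeta$ is $1$ on $[1,2t]$, is $0$ outside $[0,2t+1]$, and is linear in between. Then $2w'/n+Bw=2\zeta'e^{-n\Phi/2}/n$.

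On the support of $\zeta'$ we have $\Phi\ge\kappa^2t^3/6$, while $\Phi\le2\kappa^2t$ on $[t,t+1]$. By Lemma~\ref{lem:info}, some $u\in[t,t+1]$ satisfies $\E_uG^2\le C\exp(Ct-ct^3)$, with constants independent of $t$. By Cauchy--Schwarz,
\[
(\E_{\hat\theta}|G|)^2\le\E_uG^2\,\exp(n\|\theta_u-\hat\theta\|_2^2)\le C\exp(Ct^2-ct^3).
\]
Letting $t\to\infty$ yields $G=0$.

\emph{Positive gain for semidefinite $H$.} Here $\langle v,Hv\rangle=4\langle\hat\theta,H^3\hat\theta\rangle\neq0$ because $H\hat\theta\ne0$. So $\kappa>0$ and $H$ is positive semidefinite. Take $\chi(o)=\langle Hv,o-\hat\theta\rangle/\kappa$. Then $\cov(\varphi,\chi)=\kappa$, and $(P\chi)^2\le B$ by Cauchy--Schwarz for the form $H$. Lemma~\ref{lem:stein} gives $\Gamma_n>0$, which completes (i).

\emph{Upper bound on the gain.} Let $\rho=(2\kappa/n)^{1/3}$, and parametrize the line $\hat\theta+uv$ by $x=\kappa u/\rho$. Then $B=\rho^2x^2$ and $(2/n)\partial_u=\rho^2\partial_x$. The first claim of Lemma~\ref{lem:info} and \eqref{lambda} give $\Gamma_n\le\lambda_0\rho^4$.

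\emph{Attainment.} The potential $x^4-2x$ is a polynomial tending to infinity. So the lowest eigenvalue $\lambda_0$ is simple and has a strictly positive Schwartz eigenfunction $w_0$. The function $w_1=w_0'+x^2w_0$ is nonzero because $e^{-x^3/3}\notin L^2$. Hence $\lambda_0>0$.

We use the factorizations familiar from Witten (1981):
\[
(-\partial_x+x^2)(\partial_x+x^2)=-\partial_x^2+x^4-2x,\qquad(\partial_x+x^2)(-\partial_x+x^2)=-\partial_x^2+x^4+2x .
\]
They show that $w_1$ is an eigenfunction of the second operator with eigenvalue $\lambda_0$. That operator is the reflection of the first, so $w_1(x)$ is a multiple of $w_0(-x)$. The multiple is positive because $\int w_1w_0=\int x^2w_0^2$. Thus $y_0=w_1/w_0=x^2+w_0'/w_0$ is positive, and direct calculation gives
\[
F(y_0)=-\lambda_0,\qquad\text{where }F(y)=y^2+y'-2x^2y .
\]

Fix a small $\eps>0$. There are points $x_-<0<x_+$ at which $y_0'+\eps y_0^2\ge-\eps$. Otherwise $y_0'<-\eps$ on $(0,\infty)$, or $(1/y_0)'>\eps$ on $(-\infty,0)$, and either contradicts $y_0>0$.

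Let $y=(1-\eps)y_0$ on $[x_-,x_+]$, extended continuously by constants. Inside the interval, $F(y)=-(1-\eps)(\lambda_0+\eps y_0^2)$. Outside it, $F(y)\le-(1-\eps)(\lambda_0+y_0'+\eps y_0^2)(x_\pm)$. So $F(y)\le-(1-\eps)(\lambda_0-\eps)$ almost everywhere.

Write $X=\Pn\chi/\rho\sim N(x,s^2)$. Then $B\ge\rho^2x^2$, and $s^2=O(n^{-1/3})$ does not depend on $\theta$. By Stein's identity, the risk difference \eqref{basic} for $G=\rho^2y(X)$ is at most
\[
\rho^4\,\E[y^2(X)+y'(X)-2x^2y(X)]=\rho^4\big\{\E F(y)(X)+2\E[(X^2-x^2)y(X)]\big\}.
\]
The last expectation equals $\E[(X-x)^2y(X)]+2s^2x\,\E y'(X)$. This is $O(s^2)$ uniformly in $x$, because $y$ is bounded and $y'$ is bounded with compact support. Let $n\to\infty$ and then $\eps\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:gsm}}

With $B_j=\|\Pi_j^\perp\theta\|_2^2$,
\[
\hat Q^{(j)}_{2,n}-\hat Q_\orc=-B_j-2\langle\Pi_j^\perp\theta,\varepsilon\rangle+\|\Pi_j\varepsilon\|_2^2-\frac{k_j}n,\qquad\hat Q_\orc-\hat Q_{1,n}=B+2\langle\theta-\hat\theta,\varepsilon\rangle .
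\]
For $z\in\ell^2$ and $\alpha,x>0$, the Gaussian tail bound gives
\[
P\{2\langle z,\varepsilon\rangle>\alpha\|z\|_2^2+2x/(\alpha n)\}\le e^{-x}.
\]
Also $P(\chi_k^2-k>2\sqrt{kx}+2x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

Put $R_j=(\hat Q^{(j)}_{2,n}-p_j-\hat Q_\orc)_+$ for $j\geq1$, and $R_0=(\hat Q_\orc-\hat Q_{1,n}-3B/2-\tau)_+$. For $y>0$,
\[
P\{nR_j>2\sqrt{k_jy}+4y\}\le2e^{-x_j-y},\qquad P(R_0>y)\le e^{-n(\tau+y)/4}.
\]
Integrating gives $\E R_j^2\le144k_je^{-x_j}/n^2$ and $\E R_0^2\le32e^{-n\tau/4}/n^2$. Let $R=R_0+\sup_{j\ge1}R_j$. For small $c_0$ and large $C_1$ we have, for all $n$,
\[
\E R^2\le\gamma^2/16,\qquad\tau\ge\max(6\gamma,3/n),\qquad\sigma/(n\sqrt\tau)\le\gamma/20 .
\]

\emph{Domination.} Let $V=\hat Q_n^\star-\hat Q_{1,n}-g_n$. Then $0\le V\le(3B/2-\tau+R)_+$. When $V>0$, we have $V+2g_n-2B\le R-B/2$. This is positive only if $B<2R$, in which case $V\le4R$. Hence
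\[
\E[V(V+2g_n-2B)]\le4\E R^2\le\gamma^2/4 .
\]
Since $\hat\theta\in S_j$, we have $\hat Q^{(j)}_{2,n}-\hat Q_{1,n}=\|\Pi_j(Y-\hat\theta)\|_2^2-k_j/n$. Thus $V=(T^2+U)_+$ for a variable $U$ independent of $T$. Also $Z=\sigma(T-\E T)$, so Stein's identity gives
\begin{equation}\label{ZV}
2\E[ZV]=\frac{4\sigma}n\E[T\,1\{V>0\}]\le\frac{4\sigma}n\sqrt{(B+1/n)P(V>0)}.
\end{equation}
If $B\le\tau/3$, then $P(V>0)\le P(R>\tau/2)\le\gamma^2/(4\tau^2)$, and \eqref{ZV} is at most $2\sigma\gamma/(n\sqrt\tau)\le\gamma^2/10$. If $B>\tau/3$, it is at most $10\sigma B/(n\sqrt\tau)\le\gamma B/2$. Lemma~\ref{lem:stein} and \eqref{extra} now give \eqref{dom}.

\emph{Oracle inequality.} The positive part of $\hat Q_n^\star-\hat Q_\orc$ is at most $3\gamma+R+(\hat Q_{1,n}-\hat Q_\orc)_+$. By the Gaussian tail bound with $\alpha=1$, this has norm $O(n^{-2/3})$. For each $j$, the negative part is at most $|\hat Q^{(j)}_{2,n}-\hat Q_\orc|+p_j+2\tau$. Finally,
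\[
\|\hat Q^{(j)}_{2,n}-\hat Q_\orc\|_P\le B_j+2\sqrt{B_j/n}+\sqrt{2k_j}/n\le2B_j+(1+\sqrt{2k_j})/n,
\]
which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:price}}

Let $\Lambda=\log(k/n^{2/3})$ and $\beta=2\sqrt{k\Lambda}/n$. Both $\sqrt k/n$ and $n^{-2/3}$ are $o(\beta)$.

\emph{Upper bound.} Apply Theorem~\ref{thm:gsm} to the single subspace $S$ with $x_1=\Lambda+\log(1/c_0)$. Then $\|\hat Q_n^\star-\hat Q_\orc\|_P\le\{1+o(1)\}\beta$ uniformly over $\theta\in S$. Write $\hat Q_n^\star-Q=Z+(g_n+V-B)$. If $B\le r_n$, then
\[
\|g_n+V-B\|_P\le\|\hat Q_n^\star-\hat Q_\orc\|_P+2\sqrt{r_n/n}.
\]
Moreover, $\E[Zg_n]\le0$ because $g_n$ decreases in $T$, and $\E[ZV]\le o(1/n)$ by \eqref{ZV}. The risk is therefore at most $\{1+o(1)\}(\sigma^2/n+\beta^2)$.

\emph{Lower bound.} Let $\delta=\hat Q_{1,n}+G\preceq\hat Q_{1,n}$ on $\calP_{\rm SA}(\hat\theta,r_n)$. For large $n$, this model contains $\hat\theta+uv$ for $|u|<2n^{-1/3}$, and $B=\sigma^2u^2$ there. Lemma~\ref{lem:info} with $w(u)=(1-n^{1/3}|u|)_+$ gives a point $\theta_0$ on this segment with $\E_{\theta_0}G^2\le Cn^{-4/3}$.

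Fix $\eps\in(0,1)$, and let $b=(1-\eps)\beta$ and $k'=k-1$. Draw $\theta=\theta_0+\xi$, where $\xi\sim N(0,(b/k')I)$ on the orthogonal complement of $\hat\theta$ in $S$. Let $\bar P$ be the joint law of $(\theta,Y)$, and put $z=nb/k'$. Under $\bar P$, the log likelihood ratio of the marginal law of $Y$ to $P_{\theta_0}$ is distributed as
\[
\tfrac{k'}2\{z-\log(1+z)\}+\tfrac z2(\chi^2_{k'}-k').
\]
Its mean is at most $k'z^2/4=(1-\eps)^2\Lambda k/k'$, and its variance is $k'z^2/2=O(\Lambda)$. So it exceeds $\Lambda$ with probability $o(1)$. For $t=\Lambda^{1/4}\sqrt k/n=o(b)$,
\[
\bar P(|G|>t)\le e^\Lambda\,\E_{\theta_0}G^2/t^2+o(1)\le C\Lambda^{-1/2}+o(1)\to0 .
\]
Also $B/b\to1$ in $\bar P$-probability. Hence there is an event of probability tending to one on which $B\le r_n$ and $|(\delta-Q)-(Z-b)|\le o(b)$.

Since $Z\sim N(0,\sigma^2/n)$, the variables $(Z-b)^2/(\sigma^2/n+b^2)$ are uniformly integrable. Integrating $(\delta-Q)^2$ over this event shows that the maximal risk is at least $\{1-o(1)\}(\sigma^2/n+b^2)$. Let $\eps\to0$.\qed

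\subsection{Proofs of Theorems~\ref{thm:dens} and~\ref{thm:ecv}}

\emph{Density functional.} Remark~\ref{rem:tv} applies, because $B\ge\|f-\hat f\|_1^2$ and $\var_{\hat f}(\varphi)\ge4\nu$. For $j=(k,f_0)$, the Hoeffding decomposition has
\[
B_j=\|\Pi_k^\perp(f-f_0)\|_2^2,\qquad\varphi_j=2f-2\Pi_k^\perp(f-f_0),
\]
and $h_j$ is the doubly centered version of $\Pi_k(x,y)$. Take $\varphi_\infty=2f$. Then $\var(\varphi_j-\varphi_\infty)\le4K_0B_j$, also for $j=0$.

The kernel $\Pi_k(x,y)$ is bounded by $Ck$ and vanishes unless $x$ and $y$ share a cube. So $\varphi_j$ is bounded and $\sup_xP\,\Pi_k(x,\cdot)^2\le Ck$. The kernel has operator norm at most $K_0$ on $L^2(P)$. Centering changes these bounds by constant factors only. Assumption~\ref{as} thus holds, and Theorem~\ref{thm:main} applies.

For the last claim, the densities $f_u\propto\hat fe^{u\varphi}$ lie in $\calP$ for small $|u|$ and satisfy $0\le B\le Cu^2$. Lemma~\ref{lem:info} with $w(u)=(1-n^{1/3}|u|)_+$ gives $\Gamma_n\le Cn^{-4/3}$ for large $n$.

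\emph{Conditional variance.} Put $e=a-\hat a$. For the functional $-\psi$ we have $\varphi=-\hat\varepsilon^2$ and $B=\|e\|_P^2$. Take $\chi=(2\hat a-1)\hat\varepsilon$, so that $(P\chi)^2\le B$.

Under the law with the same $X$-marginal and regression function $\hat a$, the covariance of $\varphi$ and $\chi$ is $\E[\hat a(1-\hat a)(1-2\hat a)^2]\ge\nu$. That law is within total variation distance $\sqrt B$ of $P$. Hence $\cov_P(\varphi,\chi)\ge\nu-6\sqrt B\ge\nu/2-18B/\nu$.

As an operator on $L^2(P_X)$, $\calK_k$ is self-adjoint with spectrum in $[0,1]$. The Hoeffding decomposition of $-\hat\psi^{(k)}_{2,n}$ has
\[
B_k=\langle e,(I-\calK_k)e\rangle_P\ge\|(I-\calK_k)e\|_P^2,\qquad\varphi_k=-\hat\varepsilon^2+2\hat\varepsilon\,\calK_ke .
\]
Take $\varphi_\infty=-\hat\varepsilon^2+2\hat\varepsilon e=-(A-a)^2+e^2$. Then $\var(\varphi_k-\varphi_\infty)\le4B_k$ and $\var(\varphi-\varphi_\infty)\le4B$. The rest of Assumption~\ref{as} follows from $|\hat\varepsilon|\le1$ and the bounds on $\calK_k$. Apply Theorem~\ref{thm:main}, and use $\|(\Pn-P)e^2\|_P\le\|e\|_P/\sqrt n$.\qed

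\subsection{Proof of Theorem~\ref{thm:rigid}}

Let $G=\delta-\dml$. Domination implies $\E G^2\le4\,\mse(\dml)\le C$, so we may assume $nr^{3/2}\ge1$.

Put $\eps=\omega\sqrt r/8$. Let $P\in\calP(c_1r,\omega)$, and define $dP_u\propto e^{u\varphi}dP$ for $|u|<2u_0$, where $u_0=\sqrt{c_1r}$. Since $\varphi$ is bounded, $dP_u/dP=1+O(u_0)$ uniformly. Thus $P_u\in\calP(Cc_1r,\omega/2)$ for small $c_1$. For both functionals, $|B|$ is at most a constant times a sum of products of two nuisance errors. We can therefore fix $c_1\le1$ so that
\[
P_u\in\calP(r/4,\omega/2),\qquad|B(P_u)|\le\eps^2/2 .
\]

\emph{Step 1: bias of either sign can be hidden.} We use fine random perturbations, in the spirit of Robins and Ritov (1997). Fix $u$ and a sign $\pm$. Split $[0,1]^d$ into $m$ sets of equal $P_u$-probability, and let $\xi(x)$ take independent uniform values in $\{-1,1\}$ on these sets. Keep the law of $X$, and define $P_\xi$ from $P_u$ as follows.
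\begin{itemize}
\item For the covariance, move conditional mass $\eps\xi(x)$ from $(A,Y)=(0,0)$ to $(1,1)$ if the sign is $+$, and from $(0,1)$ to $(1,0)$ if it is $-$. This replaces $(a,b)$ by $(a+\eps\xi,b\pm\eps\xi)$.
\item For the treatment effect, replace $(a,b_1,b_0)$ by $\big(a(1+\eps\xi),\ b_1\pm\eps\xi/(1+\eps\xi),\ b_0\big)$.
\end{itemize}
All nuisances and conditional probabilities change by at most $2\eps$, so $P_\xi\in\calP(r,\omega/4)$.

In both cases the conditional probabilities of $(A,Y)$ are affine in $\xi(x)$. The mixture of the laws $P_\xi^n$ therefore agrees with $P_u^n$ on the event that the $X_i$ fall in distinct sets. So the two are within total variation distance $n^2/m$. As $m\to\infty$, $\psi(P_\xi)\to\psi(P_u)\mp\beta$ in probability, where $\beta=\eps^2$ for the covariance and $\beta=\eps^2/(1-\eps^2)$ for the treatment effect.

Domination gives $\E_{P_\xi}\min\{(\delta-\psi(P_\xi))^2,t\}\le\E_{P_\xi}(\dml-\psi(P_\xi))^2$ for every $t>0$. Average over $\xi$, let $m\to\infty$, and then let $t\to\infty$. We obtain
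\[
\E_u\{\delta-\psi(P_u)\pm\beta\}^2\le\E_u\{\dml-\psi(P_u)\pm\beta\}^2 .
\]
Thus $\Delta_q(u)\le0$ for both values $q=B(P_u)\mp\beta$. Since $\Delta_q$ is affine in $q$, the inequality holds whenever $|q|\le\eps^2/2$.

\emph{Step 2: the information inequality.} Apply Lemma~\ref{lem:info} with
\[
q(u)=\tfrac12\eps^2\,\mathrm{sign}(u),\qquad w(u)=\min\{1,(2-2|u|/u_0)_+\}\,e^{-n\eps^2|u|/4}.
\]
The function $2w'/n+qw$ vanishes for $|u|<u_0/2$, and $\calE\le C(n^2u_0)^{-1}e^{-n\eps^2u_0/4}$.

Note that $nu_0\ge\sqrt{c_1}$. For $|u|\le\sqrt{c_1}/(2n)$ we have $w(u)\ge e^{-1}$ and $dP^n/dP_u^n\le C$. Hence
\[
\E_PG^2\le Cn\int w^2\,\E_uG^2\,du\le Cn\calE\le Ce^{-n\eps^2u_0/4}.
\]
Since $\eps^2u_0$ is a constant multiple of $r^{3/2}$, the proof is complete.\qed

\section{Proof of Lemma~\ref{lem:info}}

Let $m(u)=\E_uG$. In an exponential family $m$ is smooth on $I$, and $m'(u)=n\,\E_u[GZ]$. Thus $\Delta_q=\E_uG^2+2m'/n-2qm$. Put $N^2=\int w^2\,\E_uG^2\,du$. Integration by parts, Cauchy--Schwarz and $m(u)^2\le\E_uG^2$ give
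\[
\int w^2\Delta_q\,du=N^2-2\int wm\,(2w'/n+qw)\,du\ge N^2-2N\sqrt{\calE}\ge-\calE .
\]
If $\Delta_q\le0$, the first inequality gives $N\le2\sqrt{\calE}$.\qed

\end{document}
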